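# The Effective Width of a Length-Changeable Incremental Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** A length-changeable incremental extreme learning machine receives random hidden nodes in blocks of lengths $t_1,t_2,\dots$ and can alter its earlier output weights only by a common factor. We determine how wide a fully retrained ridge network such a machine can be guaranteed to match, for every distribution of hidden nodes and every target. With $p_s=\sum_i t_i^s$, the answer is
$$W=\sup_{l\ge1}\,(p_1p_2p_4\cdots p_{2^{l-1}})^{1/2^l}.$$
For every nonincreasing schedule, a rule that never revises a weight attains, within a factor $1+\varepsilon$, the ridge objective of a retrained network with $W^{1-\varepsilon}$ nodes. The regularization parameter may be as small as $\exp(-W^{\varepsilon/5})$. Conversely, every schedule has a problem that a retrained network with $W^{1+\varepsilon}$ nodes solves almost exactly and on which no incremental rule makes appreciable progress. Matching width $m$ therefore takes $m^{2+o(1)}$ nodes added singly, and $m^{2+o(1)}/\sqrt t$ nodes added in blocks of length $t\le m^{4/5}$. Decreasing order of the lengths is optimal, and increasing order can be polynomially worse.

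**Keywords** single-hidden-layer feed-forward network (SLFN), incremental extreme learning machine, random hidden node, block length, effective width

## 1 Introduction

A single-hidden-layer feed-forward network (SLFN) with $m$ hidden nodes computes
$$\sum_{j=1}^m\beta_jg_j(\boldsymbol x),$$
where $g_j(\boldsymbol x)$ is, for example, an additive node $g(\boldsymbol a_j\cdot\boldsymbol x+b_j)$ or a radial basis function. Extreme Learning Machine (ELM) [1] draws the hidden nodes at random and fits all the output weights $\beta_j$ together, usually by ridge regression [2].

Constructive algorithms differ in how much of this fit they repeat when the network grows. Incremental ELM (I-ELM) [3] freezes each weight once it is assigned, and Convex Incremental ELM (CI-ELM) [4] rescales the existing network. Error Minimized ELM (EM-ELM) [5] and its regularized versions [6] recompute every weight. Between these extremes, Wu, Liu and Jiang [7] introduced Length-Changeable Incremental ELM (LCI-ELM), which fits a block of new nodes together with one factor for the existing network. They recommended decreasing block lengths and left their proper choice open.

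Existing theory does not say what a sequence of lengths is worth. The convergence statement in [7] is the same for all sequences. Stochastic configuration networks [8] have frozen, windowed and retrained versions, each with a universal approximation theorem. Recent block constructions [9, 10] refit the whole output layer. Near-optimal incremental rates are known on Sobolev classes when the hidden nodes are optimized [11]. The closest quantitative results concern randomized projection methods. Dereziński *et al.* [12, 13] obtained sharp estimates for the expected projection onto a sub-Gaussian block, and Lok and Rebrova [14] proved an at least linear gain in the block length for general independent samples. To our knowledge, no sharp comparison between incremental and retrained networks has been given for arbitrary nodes and individual targets.

This paper gives such a comparison. We ask how many nodes a retrained network may have while the best incremental rule is still certain to match it. Measuring an online method by the extra samples it needs follows the idea of competition complexity [15]. In batched online learning, where batches delay decisions, regret is governed by the 2-norm of the batch lengths [16]. Here all the dyadic power sums enter, through the number $W$ of the abstract. The reason is that a retrained network can subtract two nearly parallel nodes to expose a new direction, then subtract two nearly parallel differences, and so on. We prove that, in the worst case and up to factors $W^{o(1)}$, these repeated coincidences account for the whole advantage of retraining.

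Section 2 defines the model and a look-ahead rule for the weights. Section 3 proves that this rule matches width $W^{1-\varepsilon}$ (Theorem 1). Section 4 states the algorithm on a training set and proves that no rule matches width $W^{1+\varepsilon}$ (Theorem 2). Section 5 compares schedules and shows that their order matters (Theorem 3). Section 6 concludes.

## 2 Proposed Look-Ahead Construction

Let $\mathcal H$ be a real separable Hilbert space, such as $L^2(X)$ or the space $\mathbb R^N$ of outputs on a training set. The hidden nodes $g_1,g_2,\dots\in\mathcal H$ are independent with a common law $\mu$. Our only assumption is the normalization $\mathbb E\|g_1\|^2\le1$. We write $[x]=\{1,\dots,x\}$, use $\preceq$ for the order of self-adjoint operators, and put $G_S\beta=\sum_{j\in S}\beta_jg_j$.

**Definition 1.** *A schedule is a sequence $\boldsymbol t=(t_1,\dots,t_\nu)$ of positive integers with sum $n$. It divides $[n]$ into consecutive blocks $S_1,\dots,S_\nu$ of these lengths. An incremental rule for a target $f\in\mathcal H$ sets $f_0=0$ and*
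$$f_i=w_if_{i-1}+G_{S_i}\beta^{(i)}.\tag{1}$$
*Here $w_i$ and $\beta^{(i)}$ may depend measurably on $f$, $\mu$, $\boldsymbol t$ and the nodes of the first $i$ blocks. The rule is frozen if every $w_i=1$.*

I-ELM, CI-ELM and LCI-ELM all have the form (1). The benchmark is the objective of the retrained network,
$$R_{m,\lambda}(f)=\mathbb E\min_{\beta\in\mathbb R^m}\big(\|f-G_{[m]}\beta\|^2+\lambda|\beta|^2\big),\qquad\lambda>0.$$
It is nonincreasing in $m$ and nondecreasing in $\lambda$.

**Definition 2.** *Let $p_s=\sum_it_i^s$, $W_0=1$ and $W_l=(p_1p_2p_4\cdots p_{2^{l-1}})^{1/2^l}$. The effective width of $\boldsymbol t$ is $W=\sup_{l\ge1}W_l$.*

**Lemma 1.** *We have $\sqrt n\le W\le\sqrt{p_2}$ and $\max_{j\le l}W_j\ge W^{1-2^{-l}}$. The ratio $p_ap_b/p_{a+b}$ is at least $1$ and is nonincreasing in each of $a,b>0$.*

*Proof.* The norms $\|\boldsymbol t\|_s=p_s^{1/s}$ are nonincreasing in $s$, and
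$$W_{l+1}^2=W_l\,\|\boldsymbol t\|_{2^l}.\tag{2}$$
Hence $W_j\le\max\{W_l,\|\boldsymbol t\|_{2^l}\}$ for $j\ge l$, while $W_l\ge\|\boldsymbol t\|_{2^l}^{1-2^{-l}}$. Together with $W_1=\sqrt n$, this gives the first assertions. Expanding $p_ap_b$ shows that it is at least $p_{a+b}$. The monotonicity follows from the convexity of $s\mapsto\ln p_s$. □

LCI-ELM minimizes the present error at each step. We instead minimize a weighted error that discounts the directions which later blocks can repair. Call a bounded positive operator $M$ with bounded inverse a *metric*, and define
$$\|e\|_M^2=\langle e,Me\rangle,\qquad K_S^M=G_S(\lambda+G_S^*MG_S)^{-1}G_S^*,\qquad\Pi_S^M=M^{1/2}K_S^MM^{1/2}.$$
Then
$$\min_\beta\big(\|e-G_S\beta\|_M^2+\lambda|\beta|^2\big)=\langle e,(M-MK_S^MM)e\rangle,\tag{3}$$
with minimizer
$$\beta=(\lambda+G_S^*MG_S)^{-1}G_S^*Me.\tag{4}$$
The operator $K_S^M$ decreases as $M$ increases. We abbreviate $\Pi_S=\Pi_S^I=I-(I+G_SG_S^*/\lambda)^{-1}$. This formula shows that $0\preceq\Pi_S\preceq\Pi_{S\cup T}\preceq I$ and that $\Pi_{S\cup T}-\Pi_S$ has rank, and hence trace, at most $|T|$.

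The metrics are computed backward in time, as in linear-quadratic control with random coefficients [17]. Equation (5) below is a regularized block analogue of the fixed-point equations in [18] and [12].

**Lemma 2.** *Let $M'\preceq I$ be a metric, $B\ge1$, and $\tau$ a positive integer. There is a metric $M\preceq M'$ with*
$$M^{-1}=M'^{-1}+B\,\mathbb EK_{[\tau]}^M.\tag{5}$$
*Moreover, $\lceil3B\ln(2+B\tau/\lambda)\rceil$ frozen steps, each with $\tau$ new nodes, turn any residual $e$ into a residual $e'$, using weights $\beta$ such that*
$$\mathbb E\big(\|e'\|_{M'}^2+\lambda|\beta|^2\big)\le\|e\|_M^2.$$

*Proof.* For every metric $M$ we have $0\preceq B\,\mathbb EK^M_{[\tau]}\preceq(B\tau/\lambda)I$. The map $M\mapsto(M'^{-1}+B\,\mathbb EK_{[\tau]}^M)^{-1}$ preserves order and sends $M'$ below $M'$. Its iterates from $M'$ therefore decrease strongly to a metric $M$. The finite matrices $G_{[\tau]}^*MG_{[\tau]}$ converge along the iteration, so dominated convergence gives (5).

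Put $A=B\,\mathbb EK_{[\tau]}^M$, $\theta=(1+B\tau/\lambda)^{-1}$, $u_0=0$, and
$$u_{j+1}=\min\Big\{1,\ u_j+\frac{u_j+\theta}{2B}\Big\},\qquad M^{(j)}=(M'^{-1}+u_jA)^{-1}.\tag{6}$$
The inverse of $M^{(j)}$ dominates both $u_jM^{-1}$ and $\theta M^{-1}$. Thus $M^{(j)}\preceq M/c_j$ with $c_j=(u_j+\theta)/2\le1$, and
$$D_j:=\mathbb EK_{[\tau]}^{M^{(j)}}\succeq c_jA/B.$$
Since $1-x\le(1+x)^{-1}$ for $x\ge0$,
$$M^{(j)}-M^{(j)}D_jM^{(j)}\preceq\big((M^{(j)})^{-1}+D_j\big)^{-1}\preceq M^{(j+1)}.$$
When $j$ further steps remain, use (4) with metric $M^{(j)}$. By (3) and induction, the expected total cost of $j$ steps is at most $\|e\|^2_{M^{(j)}}$. Until $u_j$ reaches $1$, we have $u_j+\theta=\theta(1+1/(2B))^j\ge\theta e^{j/(3B)}$. So $M^{(j)}=M$ after the stated number of steps. □

We call these steps a *stage* with parameters $(B,\tau)$. The proposed Look-Ahead ELM (LA-ELM) has $l$ stages, with parameters $(B_h,\tau_h)$ for $0\le h<l$. Let $M_{-1}=I$, and obtain $M_h$ from Lemma 2 with $M'=M_{h-1}$. The stages are executed in the order $l-1,\dots,0$, and unused nodes receive weight zero. The final network and its vector of weights satisfy
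$$\mathbb E\big(\|f-f_\nu\|^2+\lambda|\beta|^2\big)\le\|f\|_{M_{l-1}}^2.\tag{7}$$

## 3 Approximation Capability of LA-ELM

We show that $m$ retrained nodes can hardly reduce the $M_{l-1}$-norm of any target. The right side of (7) is then nearly a lower bound for $R_{m,\lambda}(f)$.

Fix $l\ge1$ and $0<\gamma\le1$. Put $k=2^{l-1}$, $\eta=m^{-\gamma}$ and
$$q_h(x)=(x/\tau_h)^{2^h}/B_h.$$
Through Lemma 7, we assume $\tau_0\le\dots\le\tau_{l-1}\le m$, $\tau_h\ge2^h$, $0<B_h\le m^3$, and
$$B_jq_h(\tau_j)\le\eta\quad(h<j),\qquad q_{l-1}(m)\le\eta^2,\qquad m\prod_{h<l}q_h(m)\le\eta^{l+1}.\tag{8}$$
The first condition implies $q_0(m)\le\dots\le q_{l-1}(m)$, and then the second gives $B_h\ge1/q_h(m)\ge\eta^{-2}$. Constants $C$ depend only on $l$, $\gamma$ and the order of any moment being estimated. The integer $m$ is sufficiently large in terms of $l$ and $\gamma$.

It is convenient to replace $g_j$ by $M^{1/2}g_j$ and $M_h$ by $M^{-1/2}M_hM^{-1/2}$, where $M=M_{l-1}$. This preserves (5). In the new coordinates, which we keep through Lemma 7, $M_0\succeq\dots\succeq M_{l-1}=I$ and
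$$\mathbb E\Pi_{[\tau_h]}^{M_h}\preceq I/B_h,\qquad I-M_h^{-1}\preceq\sum_{j>h}B_j\,\mathbb E\Pi_{[\tau_j]}.\tag{9}$$

**Definition 3.** *Let $\omega(S,T)=\operatorname{tr}(\Pi_S\Pi_T)$. Disjoint sets $S,T\subset[m]$ are adjacent if $\omega(S,T)\ge\eta$. Every singleton is a cluster, and the union of two adjacent clusters is a cluster. We write $\chi_S$ for the indicator that $S$ is a cluster, and $\mathcal S$ for the family of nonempty subsets of $[m]$ of size at most $k$.*

The indicator $\chi_S$ depends only on the nodes in $S$, and $\omega$ is nondecreasing in each set.

**Lemma 3.** *The following hold for $1\le s\le k$.*

1) *Conditionally on the nodes in any fixed $F\subset[m]$, the expected number of clusters of size at most $s$ that meet $F$ is bounded in terms of $|F|$ and $k$.*

2) *If $s\le\tau_h$, then $\|\mathbb E\chi_{[s]}\Pi_{[s]}^{M_h}\|\le C/(B_h\tau_h^s)$.*

3) *$\sum_{S\subset[m],\,1\le|S|\le s}\|\mathbb E\chi_S\Pi_S\|\le\eta$.*

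*Proof.* We use induction on $s$, assuming 3) for $s-1$. That assumption is empty when $s=1$.

If a cluster $T$ meets $F$, then $T\setminus F$ is a disjoint union of clusters $T_1,\dots,T_j$ such that each $T_i$ is adjacent to $F_i=F\cup T_1\cup\dots\cup T_{i-1}$. To see this, write $T$ as a union of two adjacent clusters and use induction on $|T|$. If both meet $F$, concatenate their lists. If only one does, append the other cluster to its list.

When $|T|\le s$, each $T_i$ has size less than $s$. Given the nodes of $F_i$, the expected number of choices for $T_i$ is at most
$$\eta^{-1}\sum_{1\le|T'|<s}\operatorname{tr}\big(\Pi_{F_i}\,\mathbb E\chi_{T'}\Pi_{T'}\big)\le|F_i|\le|F|+k.$$
The list and $T\cap F$ determine $T$. This proves 1), with the bound $2^{|F|}\sum_{j<k}(|F|+k)^j$.

For 2), put $\widetilde G_S=M_h^{1/2}G_S$, $\widetilde G=\widetilde G_{[\tau_h]}$ and
$$\Lambda=\binom{\tau_h}s\mathbb E\chi_{[s]}\Pi_{[s]}^{M_h},\qquad[\beta,\beta']=\langle\widetilde G\beta,\widetilde G\beta'\rangle+\lambda\,\beta\cdot\beta'.$$
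For fixed $y\in\mathcal H$, let $\beta_S=(\lambda+\widetilde G_S^*\widetilde G_S)^{-1}\widetilde G_S^*y$, extended by zero. Let $\beta=\sum_S\chi_S\beta_S$, summed over the $s$-subsets of $[\tau_h]$. Then $\widetilde G\beta_S=\Pi_S^{M_h}y$ and $[\beta_S,\beta_S]=\langle y,\Pi_S^{M_h}y\rangle$.

By independence, disjoint pairs $S,T$ contribute at most $\|\Lambda y\|^2$ to $\mathbb E[\beta,\beta]$. By 1) and the inequality $2[\beta_S,\beta_T]\le[\beta_S,\beta_S]+[\beta_T,\beta_T]$, intersecting pairs contribute at most $C_0\langle y,\Lambda y\rangle$, where $C_0$ depends only on $k$. For every $z\in\mathcal H$, (3) now gives
$$\langle z,\mathbb E\Pi_{[\tau_h]}^{M_h}z\rangle\ge\mathbb E\big(2\langle z,\widetilde G\beta\rangle-[\beta,\beta]\big)\ge2\langle z,\Lambda y\rangle-\langle y,(\Lambda^2+C_0\Lambda)y\rangle.$$
Taking $y=(\Lambda+C_0)^{-1}z$ and using (9), we obtain $\Lambda(\Lambda+C_0)^{-1}\preceq I/B_h$. Since $B_h\ge2$, it follows that $\|\Lambda\|\le2C_0/B_h$. This proves 2).

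Finally, apply 2) with $h=l-1$ to all sizes up to $s$. The sum in 3) is at most $Cq_{l-1}(m)\le C\eta^2\le\eta$. □

Let $\|\cdot\|_{S_p}$ be the Schatten norm, and put $|||A|||_p=(\mathbb E\|A\|_{S_p}^p)^{1/p}$. The next lemma is a known form of the noncommutative Rosenthal inequality [19]. We include its short derivation.

**Lemma 4.** *For $p\ge2$ and finitely many independent positive operators $A_j$ with bounded traces,*
$$\Big|\Big|\Big|\sum_jA_j\Big|\Big|\Big|_p\le2\Big\|\sum_j\mathbb EA_j\Big\|_{S_p}+C_p\Big(\sum_j|||A_j|||_p^p\Big)^{1/p}.$$

*Proof.* The noncommutative Khintchine inequality [20] states that $|||\sum\epsilon_jA_j|||_p\le c_p\|(\sum A_j^2)^{1/2}\|_{S_p}$ for fixed self-adjoint $A_j$ and independent uniform signs $\epsilon_j$. Write $\sum A_j^2=V\operatorname{diag}(A_j)V^*$ with $V=(A_1^{1/2},A_2^{1/2},\dots)$. Hölder's inequality gives
$$\Big\|\sum A_j^2\Big\|_{S_{p/2}}\le\Big\|\sum A_j\Big\|_{S_p}\Big(\sum\|A_j\|_{S_p}^p\Big)^{1/p}.$$
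Let $x=|||\sum A_j|||_p$, $a=\|\sum\mathbb EA_j\|_{S_p}$ and $d=(\sum|||A_j|||_p^p)^{1/p}$. Symmetrization and Cauchy–Schwarz yield $x\le a+2c_p\sqrt{xd}$. Hence $x\le2a+4c_p^2d$. □

We iterate this inequality, as is done for scalar U-statistics in [21].

**Lemma 5.** *For $T\in\mathcal S$, let $Z_T$ be a positive operator that depends only on the nodes in $T$ and satisfies $\operatorname{tr}Z_T\le L\chi_T$. For every integer $p\ge2$,*
$$\Big(\mathbb E\Big\|\sum_TZ_T\Big\|^p\Big)^{1/p}\le Cm^{1/p}\Big(\Big\|\sum_T\mathbb EZ_T\Big\|+L\Big).$$

*Proof.* Let $\deg j$ count the clusters in $\mathcal S$ that contain $j$. Expand $r$ of the factors of $(\deg j)^{r+1}$ as a sum over $T_1,\dots,T_r$, and apply Lemma 3.1 with $F=T_1\cup\dots\cup T_r\cup\{j\}$. Induction on $r$ gives $\mathbb E(\deg j)^p\le C$.

It suffices to treat sets of one size $s$. Color $[m]$ at random with $s$ colors. Each $s$-set receives all the colors with probability $s!/s^s$. By Minkowski's inequality, it therefore suffices to bound the sum $Y$ over the sets with all colors, for an arbitrary fixed coloring.

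Let $Y_r$ be the conditional expectation of $Y$ given the nodes of colors at most $r$. Given the nodes of colors less than $r$, it is a sum of independent positive operators, one for each index $j$ of color $r$, and its mean is $Y_{r-1}$. By Jensen's inequality, each summand has $|||\cdot|||_p$-norm at most $L(\mathbb E(\deg j)^p)^{1/p}\le CL$. Applying Lemma 4 conditionally and integrating gives
$$|||Y_r|||_p\le2|||Y_{r-1}|||_p+Cm^{1/p}L.$$
Here $Y_s=Y$ and $Y_0=\mathbb EY$. Since $\operatorname{tr}Y_0\le CmL$, we have
$$\|Y_0\|_{S_p}\le\|Y_0\|^{1-1/p}(CmL)^{1/p}\le Cm^{1/p}(\|Y_0\|+L).\qquad\square$$

The next lemma says that small clusters without adjacent pairs gain little from being fitted together.

**Lemma 6.** *With probability at least $1-m^{-4}$, every family of pairwise disjoint, pairwise nonadjacent clusters $T_1,\dots,T_r\in\mathcal S$ satisfies*
$$\Pi_{T_1\cup\dots\cup T_r}\preceq2\sum_a\Pi_{T_a}.$$

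*Proof.* Put $Q_S=\chi_SG_S(\lambda+G_S^*G_S)^{-1/2}$, so that $Q_SQ_S^*=\chi_S\Pi_S$. Define a block matrix $H$ indexed by $\mathcal S$. Its block $H_{ST}$ is $Q_S^*Q_T$ if $S,T$ are disjoint and nonadjacent, and zero otherwise.

For a family as in the statement, with union $V$, let $\Delta$ be the block diagonal of $\lambda+G_V^*G_V$. Then $\lambda+G_V^*G_V=\Delta^{1/2}(I+H')\Delta^{1/2}$ for a principal submatrix $H'$ of $H$. It is therefore enough to show that $\Pr(\|H\|>1/2)\le m^{-4}$.

We decouple as in [22]. For $J\subset[m]$, let $H^J$ retain only the blocks with $S\subset J$ and $T\subset J^c$. Averaging $H^J$ over all $J$ multiplies $H_{ST}$ by $2^{-|S|-|T|}$. So $\|H\|$ is at most $4^k$ times the average of $\|H^J\|$.

Fix $J$. In what follows, $S\subset J$ and $T\subset J^c$ range over $\mathcal S$. Set
$$\rho_T=\sum_S\chi_S\min\{\omega(S,T),\eta\},\qquad X=\sum_S\chi_S\Pi_S.$$
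Given the nodes in $T$, the mean of $\rho_T$ is at most $k\eta$ by Lemma 3.3. Lemma 5 gives
$$\mathbb E\rho_T^p\le Cm\eta^p,\qquad\mathbb E\|X\|^p\le Cm.$$
Since $p$ is arbitrary and $|\mathcal S|\le m^k$, the event $\mathcal E=\{\max_T\rho_T>\eta^{1/2}\}$ has probability $O(m^{-a})$ for every fixed $a$.

Let $c_T$ be block column $T$ of $H^J$, and put $Z_T=c_Tc_T^*\mathbf 1\{\rho_T\le\eta^{1/2}\}$. Then $\operatorname{tr}Z_T\le\eta^{1/2}\chi_T$. If $\rho_T\le\eta^{1/2}$, at most $\eta^{-1/2}$ clusters $S$ are adjacent to $T$. For $z=(z_S)$, write $c_T^*z$ as the sum of $Q_T^*Q_Sz_S$ over all $S$, minus the sum over the adjacent $S$. This gives
$$\langle z,Z_Tz\rangle\le2\Big|Q_T^*\sum_SQ_Sz_S\Big|^2+2\eta^{-1/2}\sum_S|Q_T^*Q_Sz_S|^2.$$
Because $\sum_T\mathbb EQ_TQ_T^*\preceq\eta I$,
$$\Big\|\sum_T\mathbb E\big(Z_T\mid g_j,\ j\in J\big)\Big\|\le2\eta\|X\|+2\eta^{1/2}.$$
Lemma 5, applied conditionally on these nodes, yields $\mathbb E\|\sum_TZ_T\|^p\le Cm^2\eta^{p/2}$.

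Outside $\mathcal E$ we have $\|H^J\|^2=\|\sum_TZ_T\|$, and always $\|H^J\|\le m^k$. Thus $\mathbb E\|H\|^{2p}\le Cm^2\eta^{p/2}$. Markov's inequality with $p>12/\gamma$ completes the proof. □

It remains to show that clusters stop merging. The difficulty is that the first bound in (9) holds in a different metric for each stage. We control the number of directions in which these metrics differ substantially. This is where the order of the stages is used.

**Lemma 7.** $\|\mathbb E\Pi_{[m]}\|\le C\eta$.

*Proof.* Call $S$ *$h$-good* if $\lambda+G_S^*M_hG_S\preceq4(\lambda+G_S^*G_S)$. We define random families of clusters. The family $\mathcal C_0$ consists of the singletons. For $h<l$, let $\mathcal G_h$ consist of the $h$-good members of $\mathcal C_h$. The family $\mathcal C_{h+1}$ consists of

- the members of $\mathcal C_h\setminus\mathcal G_h$, and
- the unions of adjacent sets $S\in\mathcal G_h$ and $T\in\mathcal G_0\cup\dots\cup\mathcal G_h$.

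Membership of a set depends only on its own nodes, and members of $\mathcal C_h$ have size at most $2^h$. Let $N_h(x)$ be the expected number of members of $\mathcal C_h$ contained in $[x]$.

For $h<l$, every $[x]$ has a partition into members of $\mathcal C_{h+1}$ and pairwise nonadjacent members of $\mathcal G_0\cup\dots\cup\mathcal G_h$. To construct it, start from singletons labeled $0$. If a part labeled $j\le h$ is not $j$-good, raise its label by one. If two parts with labels $j'\le j\le h$ are good for their labels and adjacent, merge them and give the union label $j+1$. The process terminates at the required partition, which we call an *$h$-partition*.

Let $U_h$ be the spectral projection of $M_h$ for $(2,\infty)$, and put $d_h=\operatorname{tr}U_h$. Since $U_h\preceq2(I-M_h^{-1})$, (9) shows that $d_h$ is finite.

If $S$ is $h$-good, then $\Pi_S\preceq4M_h^{-1/2}\Pi_S^{M_h}M_h^{-1/2}$. If it is not, there is a vector $\beta$ such that $y=M_h^{1/2}G_S\beta$ satisfies
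$$\lambda|\beta|^2+\|y\|^2=1,\qquad\lambda|\beta|^2+\|G_S\beta\|^2<1/4.$$
As $\|(I-U_h)y\|^2\le2\|G_S\beta\|^2$, we get $\|U_hy\|^2\ge1/2$. Cauchy–Schwarz gives $yy^*\preceq\Pi_S^{M_h}$, so $\operatorname{tr}(U_h\Pi_S^{M_h})\ge1/2$. Lemma 3.2 now implies, for $\tau_h\le x\le m$,
$$\sum_{S\subset[x]}\big\|\mathbb E\,\mathbf 1\{S\in\mathcal G_h\}\Pi_S\big\|\le Cq_h(x),\qquad\sum_{S\subset[x]}\Pr(S\in\mathcal C_h\setminus\mathcal G_h)\le Cd_hq_h(x).\tag{10}$$
Write $\bar q_h=\max_{j\le h}q_j$. Bound the indicator of adjacency by $\omega(S,T)/\eta$, and use the independence of disjoint sets. Then (10) gives
$$N_{h+1}(x)\le C\big(d_h+\eta^{-1}N_h(m)\big)\bar q_h(x).\tag{11}$$

We next bound $d_h$. In an $h$-partition of $[x]$, apply Lemma 6 to the nonadjacent parts. Adding each remaining part increases $\operatorname{tr}(U_h\Pi)$ by at most $2^{h+1}$. If the event of Lemma 6 fails, use $\operatorname{tr}(U_h\Pi_{[x]})\le d_h$. By (10) and (11),
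$$\mathbb E\operatorname{tr}(U_h\Pi_{[x]})\le C\big(d_h+\eta^{-1}N_h(m)\big)\bar q_h(x)+d_hm^{-4}.$$
For $j>h$, we have $\tau_j\ge\tau_h$, $B_j\bar q_h(\tau_j)\le\eta$ and $B_jm^{-4}\le\eta$. Consequently (9) yields
$$d_h\le2\sum_{j>h}B_j\,\mathbb E\operatorname{tr}(U_h\Pi_{[\tau_j]})\le C\eta d_h+CN_h(m).$$
For large $m$, this means $d_h\le CN_h(m)$.

Now (11) gives $N_{h+1}(m)\le C\eta^{-1}q_h(m)N_h(m)$. Since $N_0(m)=m$, the last condition in (8) implies $N_l(m)\le C\eta$. If $\mathcal C_l$ is empty and the event of Lemma 6 holds, an $(l-1)$-partition of $[m]$ shows that $\Pi_{[m]}\preceq2\sum_{S\in\mathcal S}\chi_S\Pi_S$. Otherwise we use $\Pi_{[m]}\preceq I$. By Lemma 3.3,
$$\|\mathbb E\Pi_{[m]}\|\le2\eta+N_l(m)+m^{-4}\le C\eta.\qquad\square$$

We now return to the original coordinates and choose the stages.

**Theorem 1.** *Let $0<\varepsilon\le1/4$, and let $\boldsymbol t$ be a nonincreasing schedule whose effective width $W$ is sufficiently large in terms of $\varepsilon$ alone. For every node law $\mu$ and every $\lambda\ge\exp(-W^{\varepsilon/5})$, there is a frozen rule, linear in the target, such that*
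$$\mathbb E\big(\|f-f_\nu\|^2+\lambda|\beta|^2\big)\le(1+\varepsilon)R_{m,\lambda}(f)$$
*for all $f\in\mathcal H$ and all $m\le W^{1-\varepsilon}$.*

*Proof.* It suffices to take $m=\lfloor W^{1-\varepsilon}\rfloor$. If $t_1\ge m$, ridge regression on the first block proves the claim. Assume $t_1<m$.

Choose $l_0$ with $2^{-l_0}\le\varepsilon/2$. Let $l$ be the least index with $W_l\ge W^{1-\varepsilon/2}$, and put $k=2^{l-1}$. Lemma 1 gives $1\le l\le l_0$, and (2) gives $\|\boldsymbol t\|_k\ge W^{1-\varepsilon/2}$. Set $\gamma=\varepsilon/(20l_0)$ and $\eta=m^{-\gamma}$. For $h<l$, let $i_h$ be the least index maximizing $i\,t_i^{2^h}$, and define
$$\tau_h=t_{i_h},\qquad B_h=i_h\,\eta^h\,W^{-\varepsilon/4}.\tag{12}$$
Since the lengths are nonincreasing, $i_0\ge\dots\ge i_{l-1}$ and $\tau_0\le\dots\le\tau_{l-1}<m$. Also $B_h\le n\le W^2\le m^3$. Summing $t_i^{2^h}\le i_h\tau_h^{2^h}/i$ gives
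$$p_{2^h}\le(1+\ln n)\,i_h\tau_h^{2^h}.\tag{13}$$
If $l\ge2$, then $n=W_1^2<W^{2-\varepsilon}$, whereas $p_2\ge W^2$. Since $i_1\tau_1\le n$, (13) implies $\tau_1\ge W^\varepsilon/(1+\ln n)\ge k$. Hence $\tau_h\ge2^h$ for every $h$.

The first condition in (8) follows from the maximality of $i_h$ and the factor $\eta^h$ in (12). Since $\eta^l\ge W^{-\varepsilon/20}$, (13) also gives $q_h(m)\le W^{\varepsilon/3}m^{2^h}/p_{2^h}$. Therefore
$$q_{l-1}(m)\le W^{\varepsilon/3}(m/\|\boldsymbol t\|_k)^k\le W^{-\varepsilon/6}\le\eta^2,$$
$$m\prod_{h<l}q_h(m)\le W^{l\varepsilon/3}(m/W_l)^{2^l}\le W^{-2l\varepsilon/3}\le\eta^{l+1}.$$
Thus (8) holds.

Stage $h$ needs at most $7B_hW^{\varepsilon/5}\le i_h/l$ blocks. Running the stages consecutively from the first block, we finish stage $h$ by block $\sum_{j\ge h}i_j/l\le i_h$. Each of its blocks therefore has at least $\tau_h$ nodes, so LA-ELM fits the schedule.

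Finally, let $M=M_{l-1}\preceq I$. By (3) and Lemma 7,
$$R_{m,\lambda}(f)\ge\big\langle M^{1/2}f,(I-\mathbb E\Pi_{[m]}^M)M^{1/2}f\big\rangle\ge(1-C\eta)\|f\|_M^2.$$
Together with (7), this proves the theorem. □

## 4 LA-ELM on a Training Set

### 4.1 Algorithm

For $N$ training samples, nodes and targets are vectors in $\mathbb R^N$, and metrics are $N\times N$ matrices. The metrics do not depend on the labels or on the nodes actually drawn. Algorithm 1 collects the steps. We make no claim about the time needed to compute the metrics.

**Algorithm 1.** LA-ELM

**Require:** target $f$, node law $\mu$, nonincreasing schedule $\boldsymbol t$, and $\lambda,\varepsilon$ as in Theorem 1

**Ensure:** output weights, each fixed when its block arrives

1. If $t_1\ge\lfloor W^{1-\varepsilon}\rfloor$, fit the first block by ridge regression and stop.
2. Choose $l$ and $(B_h,\tau_h)$ as in (12).
3. For $h=0,\dots,l-1$, compute the metrics of stage $h$ from (5) and (6).
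4. Set $e=f$ and execute the stages $h=l-1,\dots,0$. At each step, let $S$ be the first $\tau_h$ nodes of the next block. Compute $\beta$ by (4) with $M^{(j)}$, where $j$ further steps remain in the stage. Set $e:=e-G_S\beta$.
5. Give all other nodes weight zero.

### 4.2 Optimality of the Effective Width

The lower bound covers all incremental rules, including those that rescale. Let $P_t$ be the orthogonal projection onto the span of $t$ independent nodes.

**Lemma 8.** *Let $\|f\|=1$, and let $a_i$ be the squared norm of the projection of $f$ onto $\mathbb Rf_i$. Every incremental rule satisfies $\|f-f_i\|^2\ge1-a_i$ and*
$$\mathbb Ea_i\le\mathbb Ea_{i-1}+4\|\mathbb EP_{t_i}\|.$$

*Proof.* The first claim is immediate. Let $u=f_{i-1}/\|f_{i-1}\|$, with $u=0$ if $f_{i-1}=0$, and put $z=f-\langle f,u\rangle u$. Let $V$ be the span of the new block, $P$ its projection, and $V'=\{v-\langle v,u\rangle u:v\in V\}$. Then $a_i\le a_{i-1}+\|P_{V'}z\|^2$.

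If $\|Pu\|^2\le1/2$, each $v'=v-\langle v,u\rangle u$ satisfies $\|v'\|^2\ge\|v\|^2/2$ and $\langle z,v'\rangle=\langle Pz,v\rangle$. Hence $\|P_{V'}z\|^2\le2\|Pz\|^2$. Otherwise $\|P_{V'}z\|^2\le1\le2\|Pu\|^2$. Add the two bounds and use the independence of $P$ from $(u,z)$. □

**Definition 4.** *Consider a finite rooted tree whose root has level $l$, in which children lie one level below their parent and all levels are nonnegative. Let $\mathcal H$ have an orthonormal basis $(e_c)$ indexed by the vertices, and put $f=e_{\rm root}$. A tree node chooses a leaf $c$ with probability $\pi_c$ and equals*
$$\sum_{c'}\zeta^{\operatorname{level}(c')}\xi_{c'}e_{c'},$$
*where $c'$ runs along the path from $c$ to the root. The $\xi_{c'}$ are independent and uniform on $[0,1/2]$, and $\zeta=L^{-7}$ for an integer $L\ge2$.*

*For a sample of nodes, the load $n_c$ of a leaf is the number of nodes choosing it. The load of any other vertex is $\sum_{c'}(n_{c'}-1)_+$, summed over its children. A vertex is occupied if its load is positive.*

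Tree nodes have norm at most $1$. The loads are those of the parking process on a tree [23], and the successive cancellations resemble Wagner's generalized birthday construction [24].

For $t$ nodes, define $x_c(t)=t\pi_c$ at leaves. At other vertices, define
$$x_c=\max_{c'}x_{c'}+\sum_{c'}x_{c'}^2,\tag{14}$$
where $c'$ runs over the children. In particular, $x_c\le x_{\rm root}$.

**Lemma 9.** *$\Pr(n_c\ge r)\le x_c(t)^r$ for every vertex $c$ and integer $r\ge1$.*

*Proof.* At a leaf this is a union bound. At another vertex, $n_c\ge r$ requires distinct children $c_1,\dots,c_j$ and positive integers $r_1,\dots,r_j$ with sum $r$ such that $n_{c_i}\ge r_i+1$.

Multinomial counts are negatively associated [25]. In particular, increasing events that depend on disjoint sets of counts have joint probability at most the product of their probabilities. Let $a$ and $b$ be the maximum and the sum in (14). Induction gives
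$$\Pr(n_c\ge r)\le\sum_{j=1}^r\binom{r-1}{j-1}b^ja^{r-j}\le(a+b)^r.\qquad\square$$

**Lemma 10.** *For tree nodes and $t\le L$, with $C$ depending only on $l$,*
$$\|\mathbb EP_t\|\le2x_{\rm root}(t)+CL^{-2},\tag{15}$$
$$R_{t,\lambda}(f)\le\Pr(n_{\rm root}=0)+CL^{-2}+\lambda L^{14l+8}.\tag{16}$$
*Inequality (15) remains true if the root coordinate is set to zero for the nodes choosing certain leaves.*

*Proof.* Write coordinate $c$ of $G_{[t]}\beta$ as $\zeta^{\operatorname{level}(c)}\phi_c(\beta)$. Let $Y_c$ consist of the vectors $\beta$ that are supported on nodes passing through $c$ and are annihilated by every $\phi_{c'}$ strictly below $c$. At a leaf, $\dim Y_c=n_c$. Elsewhere, $Y_c$ is the orthogonal sum of the spaces $Y_{c'}\cap\ker\phi_{c'}$ over the children.

Put $\rho=L^{-4}$. Given the chosen leaves and the coefficients below $c$, the space $Y_c$ is fixed. If it is nonzero, choose a unit vector in it. One coordinate of that vector has modulus at least $t^{-1/2}$, so $\Pr(\|\phi_c|_{Y_c}\|<\rho)\le4\rho\sqrt t$. At most $(l+1)t$ vertices are visited. Thus, outside an event of probability $CL^{-2}$, we have $\|\phi_c|_{Y_c}\|\ge\rho$ whenever $Y_c\ne0$. We work on this good event, where $\dim Y_c=n_c$ for all $c$.

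Let $\Phi_h$ collect the functionals of level $h$, and let $Y_h=\bigcap_{j<h}\ker\Phi_j$. Then $\|\Phi_h\|\le\sqrt L$. The restriction of $\Phi_h$ to $Y_h$ takes values in the occupied coordinates, and its nonzero singular values are at least $\rho$. For any $\beta$, the distances $\delta_h=\operatorname{dist}(\beta,Y_h)$ therefore satisfy $\delta_0=0$ and
$$\delta_{h+1}\le\delta_h+\rho^{-1}\big(|\Phi_h\beta|+\sqrt L\,\delta_h\big)\le2L^{9/2}\big(\delta_h+|\Phi_h\beta|\big).$$
For $v=G_{[t]}\beta$, we have $|\Phi_j\beta|\le\zeta^{-j}\|v\|$. Hence the unoccupied coordinates of $v$ at level $h$ have norm at most
$$\zeta^h\sqrt L\,\delta_h\le\sqrt L\sum_{j\ge1}(2L^{9/2}\zeta)^j\|v\|\le4L^{-2}\|v\|.$$
If $O$ projects onto the occupied coordinates, it follows that $P_t\preceq2O+CL^{-4}I$. Lemma 9 now gives (15). This argument used no lower bound on $\phi_{\rm root}$, which proves the last assertion too.

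If the root is occupied, some $\beta\in Y_{\rm root}$ has $\phi_{\rm root}(\beta)=\zeta^{-l}$ and $|\beta|\le L^{7l+4}$. Then $G_{[t]}\beta=f$. Using $\beta=0$ in all other cases proves (16). □

**Theorem 2.** *For each $0<\varepsilon\le1/4$ there is a constant $A$ with the following property. Let $\boldsymbol t$ be any schedule, in any order, whose effective width $W$ is sufficiently large in terms of $\varepsilon$. There are a finite-dimensional node law and a target with $\|f\|=1$ such that*
$$R_{m,\lambda}(f)\le\varepsilon\qquad\text{for }m=\lceil W^{1+\varepsilon}\rceil,\quad\lambda=W^{-A},$$
*while every incremental rule on $\boldsymbol t$ has $\mathbb E\|f-f_\nu\|^2\ge1-\varepsilon$.*

*Proof.* Put $\kappa=W^\varepsilon$, $r_s=\kappa p_s$ and $D_h=r_{2^h}^2/r_{2^{h+1}}\ge\kappa$. Let $l$ be the least positive integer with $D_0\cdots D_{l-1}\ge r_1$. Since $r_1\le\kappa W^2$, we have $l<2+2/\varepsilon$. The positive constants $c,C$ below depend only on $\varepsilon$.

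Decrease $D_{l-1}$ so that the product equals $r_1$. Its new value exceeds $1$ and satisfies
$$\frac{D_{l-1}}{r_{2^{l-1}}^2}=\prod_{h<l}r_{2^h}^{-1}=\kappa^{-l}W_l^{-2^l}.\tag{17}$$
Use the tree in which every vertex of level $h+1$ has $\lceil D_h\rceil$ children. The number of leaves lies between $r_1$ and $2^lr_1$. Choose leaves uniformly, and set $L=\lceil W^2\rceil$, which is at least $n$ and $m$.

We first bound the progress of an incremental rule. Let $x_h(t)$ be the value of (14) at level $h$, and let $\sigma_h(t)=\sum_{s=1}^{2^h}t^s/r_s$. Lemma 1 gives $\lceil D_h\rceil\le2r_ar_b/r_{a+b}$ for $a,b\le2^h$. Therefore $\lceil D_h\rceil\sigma_h^2\le2^{h+1}\sigma_{h+1}$. Since $x_0\le\sigma_0$, induction yields $x_l\le C\sigma_l$. But $\sum_i\sigma_l(t_i)=2^l/\kappa$. Lemma 8 and (15) now give
$$\mathbb E\|f-f_\nu\|^2\ge1-C/\kappa-C/L\ge1-\varepsilon.$$

For the retrained network, let $y_h(z)$ be the probability that a given vertex of level $h$ is occupied when the number of nodes is Poisson with mean $z$. Disjoint subtrees are then independent. Loads are superadditive under the union of samples, so at mean $2z$ a vertex of level $h$ has load at least $2$ with probability at least $y_h(z)^2$. Hence
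$$y_0(z)\ge c\min\{1,z/r_1\},\qquad y_{h+1}(2z)\ge\tfrac12\min\{1,D_hy_h(z)^2\}.$$
Induction gives $y_h(z)\ge c\min\{1,z^{2^h}/r_{2^h}\}$ for $h<l$. By (17),
$$y_l(z)\ge c\min\{1,\kappa^{-l}(z/W_l)^{2^l}\}.$$
Since $l/2^l\le1/2$, we get $y_l(W^{1+\varepsilon/2})\ge c$.

Take the union of $\lfloor W^{\varepsilon/2}/2\rfloor$ independent samples of this mean. With probability tending to $1$, it occupies the root and has at most $m$ nodes. So $m$ nodes occupy the root with probability tending to $1$. By (16), it suffices to choose $A$ so that $W^{-A}\le L^{-14l-9}$. □

The value $\lambda=W^{-A}$ lies in the range of Theorem 1 for large $W$, so the two theorems concern the same benchmark.

Theorem 2 also holds for sigmoid nodes whose parameters have an everywhere positive density, as assumed in [7]. Take the standard basis vectors as training inputs. An additive node then has output $(g(a_c+b))_c$, and positive densities can be chosen so that this output converges in distribution to a tree node. The quantities $\mathbb E\|g_1\|^2$ and $R_{m,\lambda}(f)$ converge, the first to a limit below $1$. The projection $P_t$ is continuous at linearly independent tuples. Almost surely, tree nodes are dependent only if $n_{\rm root}\ge2$, which has probability at most $x_{\rm root}(t)$. Thus (15), with $3$ in place of $2$ and a larger $C$, holds for sufficiently close approximations, and the proof applies.

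## 5 Comparison of Schedules

### 5.1 Constant and Exponentially Decreasing Lengths

If all blocks have length $t$, then $W_l=(n^lt^{2^l-l-1})^{1/2^l}$. For $t=n^\theta$, we have $W_{l+1}\ge W_l$ exactly when $\theta\ge1-1/l$. The optimal exponent is therefore piecewise linear with infinitely many pieces, as shown in Table 1.

**Table 1.** Effective Width of $n$ Nodes Added in Blocks of Length $t=n^\theta$

| Range of $\theta$ | $W$ |
|---|---|
| $[0,\ 1/2]$ | $n^{1/2}t^{1/4}$ |
| $[1/2,\ 2/3]$ | $n^{3/8}t^{1/2}$ |
| $[2/3,\ 3/4]$ | $n^{1/4}t^{11/16}$ |
| $[1-\frac1{l-1},\ 1-\frac1l]$ | $n^{l/2^l}t^{1-(l+1)/2^l}$ |

By the first row, $m^{2+o(1)}/\sqrt t$ nodes are necessary and sufficient to match width $m$ when $t\le m^{4/5}$.

For any schedule with $\max_it_i\le\sqrt n$, we have $p_4\le p_1p_2$, so (2) gives $W=(np_2)^{1/4}$. The schedule of [7] is $t_i=\lfloor k_0e^{-\alpha(i-1)}\rfloor+1$. If $0<\alpha\le1$, $\nu\ge1/\alpha$ and $k_0+1\le\sqrt n$, then $p_2\asymp n+k_0^2/\alpha$, and
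$$W\asymp\sqrt n\,\Big(1+\frac{k_0^2}{\alpha n}\Big)^{1/4}.$$
For a given $n$, its two parameters thus affect the order of $W$ only through $k_0^2/\alpha$.

### 5.2 Comparison Between Decreasing and Increasing Lengths

The number $W$ does not depend on the order of the blocks. By Theorems 1 and 2, no order improves on the decreasing one by a fixed power of $W$. The increasing order can lose such a power.

**Theorem 3.** *For an integer $v$, let $\boldsymbol t$ consist of $v^8$ blocks of length $1$ followed by $v^3$ blocks of length $v^3$. Then $W\asymp n^{17/32}$. Nevertheless, for every $\delta>0$ there is a constant $C$ such that, for large $v$, some node law and unit target satisfy*
$$R_{m,\lambda}(f)\le\delta\qquad\text{for }m=\lceil C\sqrt n\rceil,\quad\lambda=n^{-43},$$
*while every incremental rule on $\boldsymbol t$ has $\mathbb E\|f-f_\nu\|^2\ge1-\delta$.*

*Proof.* We have $n\asymp v^8$ and $p_2\asymp v^9$, so $W=(np_2)^{1/4}\asymp n^{17/32}$.

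Fix a large integer $D$, and use a tree with $l=3$ and $L=n$. The root has $v$ children. Each of these has $Dv^7$ children that are leaves, called *short*, and $v^2$ further children. Each further child has $Dv^3$ leaves, called *long*. A node chooses either kind of leaf with probability $1/2$, and then a uniform leaf of that kind. Nodes choosing long leaves have their root coordinate set to zero.

For the first $v^8$ steps, project all nodes and networks onto the coordinates of the root and the short leaves. This preserves (1) and the independence used in Lemma 8, and it cannot decrease $a_i$. A projected node is either zero or $\zeta\xi e_c+\zeta^3\xi'f$, with $c$ uniform among $Dv^8$ leaves. For projected nodes,
$$\|\mathbb EP_1\|\le\frac2{Dv^8}+2\,\mathbb E\min\{1,\zeta^4/\xi^2\}\le\frac2{Dv^8}+8\zeta^2.$$
Thus $\mathbb Ea_{v^8}\le8/D+o(1)$.

For the remaining steps, use the original nodes and put $y=1/(Dv^3)$. With $t=v^3$, the values in (14) are at most $y$ at long leaves, $2y$ at their parents, and $1/(Dv^5)$ at short leaves. They are therefore at most $7y$ at level $2$ and $56y$ at the root. By (15) and Lemma 8, these steps add at most $448/D+o(1)$ to $\mathbb Ea_i$. Taking $D>456/\delta$ proves the incremental bound.

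Now draw a Poisson number of nodes with mean $v^4$. Implied constants may depend on $D$. A short leaf is chosen at least twice with probability $\asymp v^{-8}$, so some short leaf is chosen twice with probability bounded below. Fix the parent of one such leaf. Independently, each long leaf is chosen twice with probability $\asymp v^{-4}$. Each of the parent's $v^2$ further children therefore has two such leaves with probability $\asymp v^{-2}$, and at least one does so with probability bounded below.

These three pairs of nodes are supported on six coordinates, one of which is the root. Their $6\times6$ matrix of coefficients $\xi$ is almost surely invertible. Indeed, its nonzero pattern has a perfect matching: match the short pair to its leaf and the root, and the four long nodes to their two leaves and their ancestors at levels $1$ and $2$. The law of this matrix does not depend on $v$. Hence the six nodes represent $f$ exactly, with weights that are $O(\zeta^{-3})=O(n^{21})$ in probability.

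The union of a sufficiently large constant number of independent samples makes the failure probability smaller than $\delta/2$. With probability tending to $1$, it has at most $C\sqrt n$ nodes, and the penalty $n^{-43}|\beta|^2$ tends to zero in probability. Using $\beta=0$ on failure or when the penalty exceeds $1$ completes the proof. □

### 5.3 Comparison with an Unregularized Network

Some lower bound on $\lambda$ is necessary in Theorem 1. Let $t^*=\max_it_i$. Take nodes $(\xi,\zeta)/\sqrt2$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{t^*+1}$ and $0<\zeta\le1$. Let $f$ be the last basis vector. Almost surely, $t^*+2$ nodes represent $f$ exactly.

For an incremental rule, let $r_i$ be the modulus of the last coordinate of $f_i$ divided by the norm of its other coordinates, with $r_i=0$ if $f_i=0$. Form a matrix from the normalized first part of $f_{i-1}$, or any unit vector if $f_{i-1}=0$, and the new vectors $\xi$. Its least singular value $s_i$ is almost surely positive. By rotation invariance, the law of $s_i$ depends on neither the rule nor $\zeta$. Since
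$$r_i\le(r_{i-1}+\zeta\sqrt{t^*})/s_i,$$
we have $r_\nu\to0$ in probability as $\zeta\to0$, uniformly over rules. The squared error is at least $1/(1+r_\nu^2)$. Without regularization, therefore, no schedule can guarantee to match even $t^*+2$ nodes.

## 6 Conclusions

This paper determined, up to factors $W^{o(1)}$, the width of the retrained ridge network that a nonincreasing schedule can be guaranteed to match. The guarantee holds for each target separately and needs no smoothness, spectral or concentration assumption on the hidden nodes. It is attained by a frozen rule, while the lower bound allows rescaling, so rescaling does not change the exponent. The decreasing order recommended in [7] is optimal in this sense, and reversing it can remove the entire polynomial benefit of long blocks.

The results concern the final error of the best rule of the form (1) under the least favorable node law. They do not assert that the stepwise least-squares rule of LCI-ELM attains the upper bound, and particular node laws may be much easier. It remains open whether the factors $W^{\pm\varepsilon}$ can be replaced by powers of $\ln W$ for polynomially small $\lambda$, what the exact guarantee is for schedules in arbitrary order, and how cheaply the look-ahead metrics can be approximated.

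## References

[1] Huang G B, Zhu Q Y, Siew C K. Extreme learning machine: Theory and applications. *Neurocomputing*, 2006, 70: 489-501.

[2] Huang G B, Zhou H, Ding X, Zhang R. Extreme learning machine for regression and multiclass classification. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 2012, 42(2): 513-529.

[3] Huang G B, Chen L, Siew C K. Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Transactions on Neural Networks*, 2006, 17(4): 879-892.

[4] Huang G B, Chen L. Convex incremental extreme learning machine. *Neurocomputing*, 2007, 70: 3056-3062.

[5] Feng G, Huang G B, Lin Q, Gay R. Error minimized extreme learning machine with growth of hidden nodes and incremental learning. *IEEE Transactions on Neural Networks*, 2009, 20(8): 1352-1357.

[6] Xu Z, Yao M, Wu Z, Dai W. Incremental regularized extreme learning machine and it's enhancement. *Neurocomputing*, 2016, 174: 134-142.

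[7] Wu Y X, Liu D, Jiang H. Length-changeable incremental extreme learning machine. *Journal of Computer Science and Technology*, 2017, 32(3): 630-643.

[8] Wang D, Li M. Stochastic configuration networks: Fundamentals and algorithms. arXiv:1702.03180, 2017.

[9] Akhtar M, Tanveer M, Arshad M. Residual-guided randomized neural networks. arXiv:2608.28267, 2026.

[10] Yang Y, Wang F. Adaptive randomized neural networks for PDEs: Structure-aware feature redistribution and residual-driven block enrichment. arXiv:2610.21077, 2026.

[11] Meir R, Maiorov V. On the optimality of incremental neural network algorithms. In *Advances in Neural Information Processing Systems 11*, 1998, pp.295-301.

[12] Dereziński M, Liang F, Liao Z, Mahoney M W. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[13] Dereziński M, Rebrova E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

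[14] Lok J, Rebrova E. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394, 2025.

[15] Brustle J, Correa J, Dütting P, Verdugo V. The competition complexity of dynamic pricing. In *Proc. the 23rd ACM Conference on Economics and Computation*, 2022.

[16] Qiao M, Wu K. Adversarially batched online learning. arXiv:2611.17500, 2026.

[17] Athans M, Ku R, Gershwin S B. The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Transactions on Automatic Control*, 1977, 22(3): 491-495.

[18] Tyler D E. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987, 15(1): 234-251.

[19] Junge M, Xu Q. Noncommutative Burkholder/Rosenthal inequalities. *Annals of Probability*, 2003, 31(2): 948-995.

[20] Lust-Piquard F. Inégalités de Khintchine dans $C_p$ ($1<p<\infty$). *Comptes Rendus de l'Académie des Sciences, Série I*, 1986, 303(7): 289-292.

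[21] Giné E, Latała R, Zinn J. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000, pp.13-38.

[22] Bourgain J, Tzafriri L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 1987, 57(2): 137-224.

[23] Lackner M L, Panholzer A. Parking functions for mappings. *Journal of Combinatorial Theory, Series A*, 2016, 142: 1-28.

[24] Wagner D. A generalized birthday problem. In *Proc. CRYPTO*, 2002, pp.288-304.

[25] Joag-Dev K, Proschan F. Negative association of random variables with applications. *Annals of Statistics*, 1983, 11(1): 286-295.
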